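# What the Forward Pass Knows: Exact Limits of Sharing for Bi-level Optimization and Wide Implicit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit models and bi-level problems are differentiated by solving a large linear system. SHINE avoids this solve by reusing the quasi-Newton matrix of the forward pass. In experiments, this reuse helps clearly when tuning a hyperparameter and hardly at all when training a Deep Equilibrium model (DEQ). We determine how much any reuse can achieve, for every stable model built from a fixed number of products with Gaussian matrices of large width $d$. For $o(d)$ hyperparameters the backward solve is unnecessary: a quasi-Newton estimate formed from the forward products alone is asymptotically exact. For the weights, we compute the smallest error attainable with $m$ rounds of vector-Jacobian products and $o(d)$ products overall. For a one-layer DEQ, the relative squared error is $\chi^{m+1}$, where $\chi$ is the mean squared slope of the activation. The outer-problem-aware direction proposed with SHINE attains this limit. The results extend to models and methods that depend arbitrarily on the Gaussian matrices, through training or precomputation, up to nearly $d^2$ bits of information.

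## 1 Introduction

Training a DEQ [1] and tuning a regularization parameter [2] are both problems of the form
$$\min_\theta\ \mathcal L(z^\star)\quad\text{subject to}\quad g_\theta(z^\star)=0 .$$
The *forward pass* computes $z^\star$. The *backward pass* computes the hypergradient by solving a system with the transposed Jacobian of $g_\theta$. Since the two passes probe the same operator, one may hope that the first pays for the second.

This is the idea of SHINE, by Ramzi et al. [3], which replaces the Jacobian by the quasi-Newton (qN) matrix of the forward solver. Its variant with Outer-Problem Awareness (OPA) adds vector-Jacobian products in the direction of the current adjoint estimate. The guarantees in [3] are asymptotic in the number of iterations. That paper asks how fast the approximate gradient converges, and how effort should be divided between the two kinds of updates. Its experiments raise a further question. The Jacobian-Free method [4] simply drops the inverse. Why does SHINE beat it on logistic regression, but not on large DEQs?

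Error bounds are known for particular schemes, including truncated Neumann series [5, 6] and qN recursions [7]. They do not say what the best use of the forward pass is. Lower bounds for linear systems hold in the worst case, up to constant factors [8], and show that access to the transpose matters [8, 9]. Exact limits are known for GMRES on shifted Gaussian matrices [10], and for first-order methods with coordinatewise updates in statistical estimation [11]. The sharing problem has an additional feature: the linear system is itself the outcome of adaptive products with the unknown matrices, and the value of those products is the quantity to be measured.

Several of our tools are borrowed. Multisecant and two-sided updates go back to [12, 13], and their reading as posterior means is developed in [14]. We use Gaussian conditioning and the memory term of approximate message passing [15, 16], together with the matrix Dyson equation [17]. The constant $\chi$ is familiar from signal propagation [18]. Our treatment of precomputation adapts the presampling and multi-instance arguments of cryptography [19, 20].

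Our contributions are as follows.

- For few hyperparameters, we show that a least-change form of SHINE is asymptotically exact without any additional product (Theorem 1).
- For the weights, we find the optimal error among all adaptive methods, and show that the OPA direction attains it (Theorem 2).
- We show that arbitrary precomputation is worth no more than a cache of secant pairs. This also covers trained weights of limited information content (Theorem 3).
- We deduce that the Jacobian-Free method and Neumann series are optimal for a random readout, that mini-batching does not remove the error, and that the least-change estimate gives descent directions along a training run (Section 3).

## 2 Hypergradient Estimation from Shared Products

### 2.1 Setting and the least-change estimate

**Wide implicit models.** Let $G=(G_1,\dots,G_\ell)$ be $d\times d$ matrices with independent $N(0,1/d)$ entries. A *letter* $\kappa$ is one of the symbols $i$ or $\bar i$, with $G_{\bar i}=G_i^\top$ and $\bar{\bar\kappa}=\kappa$. The state $z\in(\mathbb R^d)^r$ has columns $z_1,\dots,z_r$, where $r\ge\ell$, and column $a$ carries a letter $\pi(a)$. We consider
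$$g(z)=z-F(\mathbf Gz,z),\qquad \mathbf Gz=(G_{\pi(a)}z_a)_{a\le r},$$
where $F$ is any $C^1$ map. Both $F$ and the loss $\mathcal L$ may depend on a random input $\omega$ independent of $G$.

A layer with a fixed number of such products takes this form once the argument of each product is made a column of the state. This includes deep cells, weights shared across tokens or pixels, and mini-batches. The layer is *one-sided* if no matrix occurs together with its transpose.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. A projection $P_X$ on $\mathbb R^d$ acts column by column, and an $r\times r$ matrix $S$ acts as $S\otimes I_d$.

**Hypergradient.** Let $A=\partial_1F$, $B=\partial_2F$ and $c=\nabla\mathcal L$, evaluated at the point $z$ returned by the forward pass. The Jacobian is $J=I-B-A\mathbf G$. With $M=A^\top(I-B^\top)^{-1}$, the adjoint vector $w^\star=A^\top J^{-\top}c$ solves
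$$w^\star=M(c+\mathbf G^\top w^\star).\tag{1}$$
Implicit differentiation gives the gradients with respect to parameters $\theta\in\mathbb R^q$ of $F$, and with respect to the weights:
$$\nabla_\theta=\Omega^\top(c+\mathbf G^\top w^\star),\qquad \nabla_G=\Psi(w^\star),\tag{2}$$
where
$$\Omega=(I-B)^{-1}\partial_\theta F,\qquad \Psi(y)_i=\sum_{\pi(a)=i}y_az_a^\top+\sum_{\pi(a)=\bar i}z_ay_a^\top .$$
At a root, (2) is the true hypergradient. At any other point it is what a fully converged backward pass returns. It is our target in both cases.

**Queries.** A *query* is a product $G_\kappa v$. The *transcript* consists of $\omega$, which includes all random bits, and of the queries and answers so far. Methods access $G$ only through queries, and all other computation is unrestricted.

A *forward pass* is any procedure that returns a point $z$ and queries $\mathbf Gz$. We also allow $F$ and $\mathcal L$ to depend on its answers. A query is *adjoint* if its letter is $\overline{\pi(a)}$ for some $a$. A *round* is a set of adjoint queries chosen before any of them is answered. A vector-Jacobian product with $J$ takes one round. In a one-sided layer, evaluations of $g$ and Jacobian-vector products take none.

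A *backward method with $m$ rounds* continues the forward transcript and may make non-adjoint queries at any time. This covers methods that mix vector-Jacobian products into their own solver, since they may rerun that solver from the start. Throughout, $N\ge\max(1,m)$ bounds the total number of queries of both passes.

**The initial matrix.** Fix, as a measurable function of $M$, an $r\times r$ solution $S$ of the Dyson equation
$$\tilde M=(I-MS)^{-1}M,\qquad S_{ab}=\mathbf 1\{\pi(b)=\overline{\pi(a)}\}\ \tfrac1d\operatorname{tr}\tilde M_{ab},\tag{3}$$
where the $\tilde M_{ab}$ are $d\times d$ blocks. For a one-sided layer, $S=0$ and $\tilde M=M$.

**The estimate.** Let $V_\kappa$ be the span of the vectors queried with letter $\kappa$. Define the block-diagonal projections
$$P_V=\operatorname{diag}\big(P_{V_{\pi(a)}}\big),\qquad P_U=\operatorname{diag}\big(P_{V_{\overline{\pi(a)}}}\big).$$
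The transcript supplies the secant conditions $P_VK=P_V\mathbf G^\top$ and $KP_U=\mathbf G^\top P_U$. The matrix closest to $S$ that satisfies them, and the resulting estimate, are
$$K=\mathbf G^\top-P_V^\perp(\mathbf G^\top-S)P_U^\perp,\qquad \hat w=(I-MK)^{-1}Mc .\tag{4}$$
We set $\hat w=0$ when (4) is undefined.

> **Algorithm 1** (least-change SHINE with $m$ OPA updates)
> 1. Form $K$ and $\hat w$ from the forward transcript.
> 2. Repeat $m$ times: query $\mathbf G^\top\hat w$, then update $K$ and $\hat w$.
> 3. Return $p_\theta=\Omega^\top(c+K\hat w)$ and $p_G=\Psi(\hat w)$.

**Relationship to SHINE.** Algorithm 1 uses the qN Jacobian $\hat J=I-B-AK^\top$. Step 2 is the vector-Jacobian product in the direction $\hat J^{-\top}c$, which is the OPA direction of [3]. Unlike the updates in [3], ours acts on the weights, keeps every secant condition, and starts from $S$.

The matrix $K-S$ has rank $O(N)$. By the Woodbury formula, (4) costs $O(N)$ products with $\tilde M$ and $O(dN^2)$ further operations. For logistic regression and for one-layer DEQs, the blocks of $\tilde M$ are diagonal.

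**Stability.** Define $r\times r$ matrices by
$$\Gamma(y,y')_{ab}=\langle y_a,y'_b\rangle,\qquad \Phi(R)_{ab}=\sum_{\pi(a')=\pi(b')}R_{a'b'}\ \tfrac1d\operatorname{tr}\big(\tilde M_{aa'}\tilde M_{bb'}^\top\big)$$
when $\pi(a)=\pi(b)$, with all other entries zero. Write $\Gamma(y)=\Gamma(y,y)$. All arguments of $\Phi$ will have this block pattern. For $R\succeq0$ we have $\Phi(R)=\mathbb E\,\Gamma(\tilde M\xi)$ with $\xi\sim N(0,R\otimes I_d/d)$. Hence $\Phi$ preserves the semidefinite order, and $\|\Phi^t(R)\|\le\|\Phi^t(I)\|\,\|R\|$ for symmetric $R$. When $r=1$, $\Phi$ is multiplication by
$$\chi=|M|^2/d .$$

**Assumption 1 (Stable instance).** The matrices $M$ and $S$ exist, $\|\mathbf G\|\le3$, and, for a given $\Lambda\ge2$,
$$\|M\|,\ \|\tilde M\|,\ \|(I-M\mathbf G^\top)^{-1}\|\le\Lambda,\qquad \|\Phi^t(I)\|\le\Lambda(1-1/\Lambda)^t\quad(t\ge0).$$

We say that a statement holds *with probability $1-\eta$ on stable instances* if the probability that Assumption 1 holds and the statement fails is at most $\eta$.

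*Remark.* Contraction is not required. The layer $F(y)=\sqrt\chi\,y+x$ is asymptotically contractive only for $\chi\le1/4$. It is stable with high probability for every $\chi<1$, because $\limsup_d\|G_1^t\|\le t+1$ [21].

### 2.2 Convergence to the true gradient for few parameters

**Theorem 1 (No backward solve for hyperparameters).** *For all $r,\Lambda$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. If $N+q\le\gamma d$, then with probability $1-e^{-\gamma d}$ on stable instances, Algorithm 1 with $m=0$ satisfies*
$$|p_\theta-\nabla_\theta|\le\varepsilon\,\|\Omega\|\,|c| .$$

*Proof sketch.* The vector $\mathbf G^\top w^\star-K\hat w$ need not be small. However, it is almost orthogonal to any low-dimensional subspace chosen from the transcript, including the range of $\Omega$. The full proof is in Appendix A.4.

The corresponding theorem in [3] assumes uniform linear independence of the steps, which needs at least $d$ iterations. Theorem 1 assumes nothing about the steps.

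### 2.3 Optimality of Outer-Problem Awareness

With $P_U$ taken at the end of the forward pass, put
$$R_0=\Gamma(P_U^\perp w^\star),\qquad \mathcal E_m=\operatorname{tr}\big(\Phi^{m+1}(R_0)\,\Gamma(z)\big).$$

**Theorem 2 (Exact limit for the weights).** *For all $r,\Lambda$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Fix a forward pass and a backward method with $m$ rounds and output $p$, where $N\le\gamma d$. With probability $1-e^{-\gamma d}$ on stable instances,*
$$\inf_{t\in\mathbb R}|tp-\nabla_G|^2\ \ge\ \mathcal E_m-\varepsilon\operatorname{tr}(R_0)\,|z|^2,$$
*while Algorithm 1 satisfies*
$$|p_G-\nabla_G|^2\ \le\ \mathcal E_m+\varepsilon\operatorname{tr}(R_0)\,|z|^2 .$$
*If $r=1$, the right-hand sides may be replaced by $(\chi-\varepsilon)_+^{m+1}R_0|z|^2$ and $(\chi+\varepsilon)^{m+1}R_0|z|^2$, respectively.*

*Proof sketch.* Let $R$ be the Gram matrix of the part of $w^\star$ outside the span of the adjoint queries. After any transcript, the error $w^\star-\hat w$ has Gram matrix close to $\Phi(R)$, and its direction cannot be predicted. The next round therefore leaves at least $\Phi(R)$ outside the enlarged span. Querying $\hat w$ gives equality. The full proof is in Appendix A.4.

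For wide models, this answers the questions of [3] on rate and division of effort. Each OPA update applies $\Phi$ to the error once. Further non-adjoint queries gain nothing, and neither do larger rounds. A round made during the forward pass is worth no more than one made after it.

### 2.4 Trained weights and precomputation

Training makes the layer depend on $G$. A backward method might also carry a learned preconditioner or a network that predicts adjoints. We collect all such data in a random variable $\alpha$, with $\omega$ independent of $(G,\alpha)$. The layer, the loss and both passes may depend on $(\alpha,\omega)$. Trained weights $G_i+\Delta_i(\alpha)$ are included by moving $\Delta$ into the second argument of $F$.

**Theorem 3 (Precomputation reduces to a cache).** *For all $r,\Lambda$ and $\varepsilon>0$ there are $\gamma,C>0$ with the following property. Suppose that the mutual information between $G$ and $\alpha$ is at most $\mathcal I$, and that*
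$$(N+q)(1+\mathcal I/d)\le\gamma d .$$
*For every forward pass and backward method there is a random cache of at most $CN\mathcal I/d$ queries, made before $\omega$ is drawn, for which the conclusions of Theorems 1 and 2 hold with probability $1-\varepsilon$ on stable instances. Here the cache counts as part of the forward transcript in the definitions of $K$ and $R_0$.*

*Proof sketch.* Run the method on many independent inputs. An input on which it beats the bound uses up order $d$ units of information, so only $O(\mathcal I/d)$ inputs can do so. The full proof is in Appendix A.5.

*Remark.* Rank-$k$ updates stored with $b$ bits per entry contribute $O(kbd)$ to $\mathcal I$, however long they were trained. An arbitrary trained network to which independent Gaussian weight noise $\tau G$ is added has $\mathcal I=0$.

Suppose that $r=1$ and that the forward pass only evaluates $g$. The cache does not depend on the input. Hence $\mathbb E[R_0\mid G,\alpha]$ is at least the sum of the eigenvalues of $\mathbb E[w^\star w^{\star\top}\mid G,\alpha]$ beyond the first $CN\mathcal I/d$. Precomputation can at best remove the leading principal components of the adjoint.

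## 3 Results for the Two Applications

### 3.1 Bi-level optimization: regularized logistic regression

Take one matrix $G$ and the inner objective $\sum_j\varphi_j((G\beta)_j)+\frac\theta2|\beta|^2$, where $\theta>0$, $\varphi_j\in C^2$ and $0\le\varphi_j''\le L$. Zero losses allow fewer than $d$ samples. The labels are independent of $G$, or are generated from a product counted in the forward transcript. This is our model with
$$\mathbf G=\operatorname{diag}(G,G^\top),\qquad z_1=\beta,\qquad F(y_1,y_2)=\big(-y_2/\theta,\ \varphi'(y_1)\big).$$
Let $D=\operatorname{diag}(\varphi_j''((G\beta)_j))$. By the intermediate value theorem, there is $s\in[0,L]$ with
$$s=\frac1d\sum_j\frac{D_j(\theta+s)}{D_j+\theta+s}.$$

**Corollary 1.** *There is $\Lambda=\Lambda(\theta,L)$ such that every instance with $\|G\|\le3$ is stable. Thus Theorem 1 applies to any forward solver. Moreover $\Phi^2=\chi\,\mathrm{Id}$, where*
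$$\chi=\frac1d\sum_j\Big(\frac{D_j}{D_j+\theta+s}\Big)^2 .$$

*Proof.* The nonzero blocks of $M$ are $M_{12}=D$ and $M_{21}=-I/\theta$. Substitution shows that (3) holds with $S_{12}=s$, $S_{21}=-1/(\theta+s)$, and
$$\tilde M_{12}=(\theta+s)D(D+\theta+s)^{-1},\qquad \tilde M_{21}=-I/(\theta+s),$$
the diagonal blocks being zero. This gives $\Phi^2=\chi\,\mathrm{Id}$ with $\chi\le L^2/(L+\theta)^2$. The system $(I-M\mathbf G^\top)w=v$ reduces to $(\theta I+G^\top DG)w_2=\theta v_2-G^\top v_1$ and $w_1=v_1+DGw_2$. Its inverse is therefore bounded. ∎

### 3.2 Deep Equilibrium models

In this subsection the layer is one-sided, $\mathcal I=0$, and the forward pass makes no adjoint query. Broyden's method and Anderson acceleration are examples. Then $R_0=\Gamma(w^\star)$.

**One layer.** For $z=\sigma(Gz+x)$ we have $\chi=|\sigma'(Gz+x)|^2/d$. By Theorem 2, the optimal relative squared error is
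$$(\chi+o(1))^{m+1}\qquad\text{when }N=o(d).$$
Without vector-Jacobian products, no method has squared cosine with the true gradient above $1-\chi+o(1)$. This applies in particular to SHINE as implemented in [3].

**When sharing gains nothing.**

**Corollary 2 (Random readout).** *Suppose that the columns of $c$ lie in the span of $k_0$ standard Gaussian vectors, independent of each other and of $G$, $F$ and the forward pass. Let $w^{(m)}=\sum_{t=0}^m(M\mathbf G^\top)^tMc$. If $N\le\gamma d$, with $\gamma=\gamma(r,\Lambda,\varepsilon,k_0,m)$, then with probability $1-\varepsilon$ on stable instances*
$$|\Psi(w^{(m)})-\nabla_G|^2\le\mathcal E_m+\varepsilon|c|^2|z|^2 .$$

The proof is in Appendix A.6. For $B=0$, $w^{(m)}$ is the truncated Neumann series and $w^{(0)}$ is the Jacobian-Free estimate. With a randomly initialized classification head, both are thus optimal at their cost. Together with Theorem 1, this matches the contrast observed in [3].

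**When sharing helps.** Take $z=\sqrt\chi\,Gz+x$ with $|x|=1$ and $0<\chi<1$, and the loss $\frac12|z-x|^2$. Run fixed-point iteration, and let first $d$ and then the number of steps tend to infinity.

The vectors $x_t=G^tx$ become orthonormal, by Lemma 2 applied to $G^\top$. In the limit, $Kx_{t+1}=x_t$, $Kx_0=0$ and $c=\sum_{t\ge1}\chi^{t/2}x_t$. Hence $\hat w$ is proportional to $c+\chi x$. Its squared cosine with $w^\star$ is $1-\chi$. By Proposition 1(a), that of the Jacobian-Free direction $c$ is only $(1-\chi)/(1+\chi-\chi^2)$.

**Mini-batches.** It is conjectured in [3] that batching averages out the approximation error. Consider $r$ samples $z_a=\sigma(Gz_a+x_a)$, with diagonal slope matrices $D_a$ and gradients $\nabla_a=w_a^\star z_a^\top$. Put $\chi_{ab}=\operatorname{tr}(D_aD_b)/d$ and $\mu_a=\operatorname{tr}(D_a)/d$. Then $\Phi(R)_{ab}=\chi_{ab}R_{ab}$ and $(\chi_{ab})\succeq\mu\mu^\top$. The Schur product theorem gives
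$$\mathcal E_m=\sum_{a,b}\chi_{ab}^{m+1}\langle\nabla_a,\nabla_b\rangle\ \ge\ \Big|\sum_a\mu_a^{m+1}\nabla_a\Big|^2 .$$
Averaging is therefore only partial. If the mean slopes all equal $\mu_0$, the limiting relative error is at least $|\mu_0|^{m+1}$ for every fixed batch size, even when the samples pool their secants.

**Training.** The remaining error does not prevent descent.

**Corollary 3 (Descent without adjoint queries).** *Consider a training run that starts from the weights $G$ and makes at most $\gamma d$ queries in total, where $\gamma=\gamma(r,\Lambda,\varepsilon)$. At each step, include the accumulated weight update in $F$, and form $p_G$ with $m=0$ from all queries so far. With probability $1-e^{-\gamma d}$, every step that is stable and has $\Gamma(z)\succeq|z|^2I/\Lambda$ satisfies*
$$\langle p_G,\nabla_G\rangle\ge(1-\varepsilon)|p_G|^2,\qquad |p_G|\ge\frac{|\nabla_G|}{7\Lambda^{5/2}} .$$

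The proof is in Appendix A.6. The condition on $\Gamma(z)$ always holds when $r=1$.

## 4 Conclusion and Discussion

In a wide model, the forward pass determines any given low-dimensional projection of the adjoint, and leaves a remainder of explicitly known size. This is enough for hyperparameters. For the weights, the remainder shrinks only through successive adjoint rounds or cached adjoint products, and OPA uses each round optimally.

The results need Gaussian initialization. The number $r$ of products per layer is fixed as $d$ grows, which for a convolutional network is the limit of many channels. We have not optimized $\gamma$. The lower bounds apply to the original SHINE, while the upper bounds concern Algorithm 1, which is cheap only when $\tilde M$ is cheap to apply. Training runs whose outcome carries order $d^2$ bits about the initialization are not covered.

## A Proofs

### A.1 Conditioning on a transcript

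Let $\hat G_\kappa=G_\kappa-P^\perp_{V_{\bar\kappa}}G_\kappa P^\perp_{V_\kappa}$ and $\hat{\mathbf G}=\operatorname{diag}(\hat G_{\pi(a)})$. Each $\hat G_\kappa$ is determined by the transcript, and its rank is at most the number of queries. On stable instances $\|\hat{\mathbf G}\|\le6$.

The zero pattern in (3) gives $SP_U^\perp=P_V^\perp S$. Consequently
$$K=\hat{\mathbf G}^\top+SP_U^\perp.\tag{5}$$

**Lemma 1.** *Given the transcript, $(G_i-\hat G_i)_i$ has the law of $(P^\perp_{V_{\bar i}}G'_iP^\perp_{V_i})_i$, where $G'$ is an independent copy of $G$.*

*Proof.* We use induction on the number of queries, padding with zero queries if the procedure stops early. Given the past, the unknown part is an isotropic Gaussian element of a linear space of matrices. The next query is a fixed linear map on that space. Its value determines the component orthogonal to the kernel and is independent of the component in the kernel. ∎

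### A.2 An orthogonal expansion

For $y\in(\mathbb R^d)^r$, set $y_0=y$, $u_{-1}=0$ and
$$u_t=P_U^\perp y_t,\qquad \xi_{t+1}=(\mathbf G-\hat{\mathbf G})^\top y_t-Su_{t-1},\qquad y_{t+1}=\tilde M\xi_{t+1}.\tag{6}$$
Here $t$ is a time index, and $y_{t,a}$ denotes a column of $y_t$. The matrices $P_U$ and $\hat{\mathbf G}$ stay fixed during the recursion.

**Lemma 2.** *For all $r,\Lambda,T$ and $\delta>0$ there is $\gamma>0$ with the following property for $d\ge1/\gamma$. Let $M$, $y$ and a subspace $X\subset\mathbb R^d$ be determined by the transcript. Suppose that $\|\tilde M\|\le\Lambda$, that $\dim X\le\gamma d$, and that $X$ contains all $V_\kappa$ and the columns of $y$. Put $\rho=|u_0|$. With conditional probability at least $1-e^{-\gamma d}$, for all $1\le s,t\le T$,*
$$|P_Xy_t|+|P_X\xi_t|\le\delta\rho,\qquad \big\|\Gamma(y_s,y_t)-\mathbf 1_{s=t}\,\Phi^t(\Gamma(u_0))\big\|\le\delta\rho^2 .$$

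*Proof.* The case $\rho=0$ is trivial, so we normalize $\rho=1$. By Lemma 1 we may write $(\mathbf G-\hat{\mathbf G})^\top y_t=P_V^\perp\mathbf G'^\top u_t$.

*Step 1: independent Gaussian vectors.* Regard the at most $rT$ products in (6) as successive queries to $G'$. Orthonormalize them within each letter and drop the dependent ones. Let $\mathcal K_\kappa$ be the resulting list of unit vectors with letter $\kappa$.

Consider $k\in\mathcal K_\kappa$, and let $Z$ be the span of the earlier members of $\mathcal K_{\bar\kappa}$. By Lemma 1, $P_Z^\perp G'_\kappa k$ is conditionally $N(0,P_Z^\perp/d)$. Add an independent $N(0,P_Z/d)$ vector and call the sum $g_k$. Then $g_k\sim N(0,I/d)$ is independent of the past. After padding, the $g_k$ form an i.i.d. sequence of length $rT$.

For an earlier $k'\in\mathcal K_{\bar\kappa}$, the vector $G'_{\bar\kappa}k'-g_{k'}$ is a combination of members of $\mathcal K_\kappa$ that precede $k'$. It is therefore orthogonal to $k$, and $\langle k',G'_\kappa k\rangle=\langle g_{k'},k\rangle$. Thus
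$$G'_\kappa k=g_k+\sum_{k'\in\mathcal K_{\bar\kappa}\text{ earlier}}\big(\langle g_{k'},k\rangle-\langle g_k,k'\rangle\big)k'.\tag{7}$$

*Step 2: concentration.* Fix $\eta\in(0,1)$. Let $L$ range over $I$, the blocks $\tilde M_{ab}$, and the products $\tilde M_{ab}^\top\tilde M_{a'b'}$. Consider the bounds
$$\big|\langle g_k,Lg_{k'}\rangle-\mathbf 1_{k=k'}\tfrac1d\operatorname{tr}L\big|\le\eta,\qquad |P_XLg_k|\le\eta,$$
together with $|\langle g_k,k'\rangle|\le\eta$ whenever $k'$ precedes $k$. Here $k=k'$ means the same query.

We have $\mathbb E|P_XLg_k|^2\le\Lambda^4\gamma$. For small $\gamma$, the Hanson–Wright inequality and Gaussian concentration show that all these bounds hold with probability $1-Ce^{-\eta^2d/C}$. This constant, and those in $O(\cdot)$ below, depend only on $r,\Lambda,T$. On this event, (7) gives, for $u\in\operatorname{span}\mathcal K_\kappa$,
$$G'_\kappa u=\sum_{k\in\mathcal K_\kappa}\langle k,u\rangle g_k+\sum_{k'\in\mathcal K_{\bar\kappa}}\langle g_{k'},u\rangle k'+O(\eta|u|).\tag{8}$$

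*Step 3: the second sum cancels the memory term.* Let $\zeta_{t+1,a}$ be the first sum in (8) for $u=u_{t,a}$ and $\kappa=\overline{\pi(a)}$. By Step 2,
$$|\zeta_{t+1}|=O(|u_t|),\qquad |P_X\zeta_{t+1}|+|P_X\tilde M\zeta_{t+1}|=O(\eta|u_t|).$$
We prove by induction that $|u_t|=O(1)$ and $\xi_{t+1}=\zeta_{t+1}+O(\eta)$.

For $t=0$, the columns of $u_0$ lie in $X$, so the second sum in (8) is $O(\eta)$. For $t\ge1$, the induction hypothesis gives $u_t=\tilde M\zeta_t+O(\eta)$. For $k'\in\mathcal K_{\pi(a)}$, Step 2 and (3) then yield
$$\langle g_{k'},u_{t,a}\rangle=\sum_bS_{ab}\langle k',u_{t-1,b}\rangle+O(\eta).$$
If $S_{ab}\ne0$, then $u_{t-1,b}\in\operatorname{span}\mathcal K_{\pi(a)}$. In both cases we obtain
$$\mathbf G'^\top u_t=\zeta_{t+1}+Su_{t-1}+O(\eta).$$
Since $P_V^\perp Su_{t-1}=Su_{t-1}$ and $P_V\zeta_{t+1}=O(\eta)$, the induction is complete. It follows that $|P_Xy_t|+|P_X\xi_t|=O(\eta)$ for $t\ge1$.

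*Step 4: Gram matrices.* Expand $\tilde M\zeta_{s+1}$ and $\tilde M\zeta_{t+1}$ in the $g_k$. Step 2 gives
$$\Gamma(y_{s+1},y_{t+1})=\Phi(\Gamma(u_s,u_t))+O(\eta).$$
For $t\ge1$ we have $u_t=y_t+O(\eta)$ and $\Gamma(u_0,u_t)=O(\eta)$. Induction on $\min(s,t)$ gives the second assertion with error $O(\eta)$. Choose first $\eta$ and then $\gamma$ small enough. ∎

### A.3 The error after an arbitrary transcript

**Proposition 1.** *For all $r,\Lambda$ and $\delta\in(0,1)$ there are $T$ and $\gamma>0$ with the following property for $d\ge1/\gamma$. Consider a transcript with at most $\gamma d$ queries that determines $M$, $c$ and a subspace $X\subset\mathbb R^d$ of dimension at most $\gamma d$. Put*
$$e=w^\star-\hat w,\qquad R=\Gamma(P_U^\perp w^\star).$$
*There is an event $\mathcal G$, of conditional probability at least $1-e^{-\gamma d}$, that is determined by the transcript and $2rT$ further queries. If $\mathcal G$ occurs and the instance is stable, then $I-MK$ is invertible and*

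*(a)* $\ |P_Xe|+|P_X(\mathbf G^\top w^\star-K\hat w)|\le\delta\sqrt{\operatorname{tr}R}$,

*(b)* $\ \|\Gamma(e)-\Phi(R)\|\le\delta\operatorname{tr}R$.

*Proof.* If $\tilde M$ is undefined or $\|\tilde M\|>\Lambda$, the instance is not stable, and we let $\mathcal G$ be the sure event. Otherwise put $H=I-MK$. We use two starting vectors $y$ in (6): a unit vector minimizing $|Hy|$, and $\hat w$. Both are determined by the transcript.

Enlarge $X$ to contain their columns, all $V_\kappa$, and the ranges of all $\hat G_\kappa$. Its dimension remains $O(\gamma d)$, and now $\hat{\mathbf G}^\top=\hat{\mathbf G}^\top P_X$.

Fix a small $\eta>0$, and choose $T\ge2$ with $(1-1/\Lambda)^{T-1}\le\eta^2$. Let $\mathcal G$ be the event that the conclusion of Lemma 2 holds for both starting vectors with accuracy $\eta^2/T^2$. Running (6) twice decides this event with $2rT$ queries. It has the stated probability once $\gamma$ is small.

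Assume $\mathcal G$ and stability. From here on, implied constants depend only on $r$ and $\Lambda$.

*An approximate solution.* For either starting vector, put $Y=y_1+\dots+y_T$. By (6),
$$\mathbf G^\top y_t=\hat{\mathbf G}^\top y_t+\xi_{t+1}+Su_{t-1}.$$
Sum over $0\le t<T$ and use (5). Lemma 2 and Assumption 1 give $\sum_{t=1}^T|P_Xy_t|\le\eta\rho$ and $|y_{T-1}|+|y_T|=O(\eta\rho)$. Hence
$$\mathbf G^\top(y+Y)=Ky+\sum_{t=1}^T(\xi_t+Sy_t)+O(\eta\rho).\tag{9}$$
By (3), $y_t=M(\xi_t+Sy_t)$ for $t\ge1$. Therefore
$$(I-M\mathbf G^\top)(y+Y)=Hy+O(\eta\rho).\tag{10}$$

*Invertibility.* For the first starting vector, $\rho\le1$ and $|y+Y|\ge|P_X(y+Y)|\ge1-\eta$. Thus (10) gives $|Hy|\ge(1-\eta)/\Lambda-O(\eta)>0$, and $H$ is invertible.

*The error.* Now take $y=\hat w$, so that $Hy=Mc$. By (1) and (10), $e=Y+O(\eta\rho)$. Together with (9) and Lemma 2, this shows that the left side of (a) is $O(\eta\rho)$.

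Write $\hat R=\Gamma(P_U^\perp\hat w)$. Lemma 2 and the decay of $\Phi^t$ give
$$\Gamma(e)=\sum_{t\ge1}\Phi^t(\hat R)+O(\eta\rho^2).\tag{11}$$
The columns of $P_U^\perp\hat w$ lie in $X$, while $|P_Xe|=O(\eta\rho)$ and $|e|=O(\rho)$. Consequently
$$R=\hat R+\Gamma(e)+O(\eta\rho^2)=\sum_{t\ge0}\Phi^t(\hat R)+O(\eta\rho^2).$$
In particular $\operatorname{tr}R\ge\rho^2/2$ for small $\eta$. Applying $\Phi$ and comparing with (11) gives $\Gamma(e)=\Phi(R)+O(\eta\rho^2)$. A sufficiently small $\eta$ yields (a) and (b). ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $X$ be spanned by the columns of all vectors in the range of $\Omega$, so that $\dim X\le rq$. Then
$$\nabla_\theta-p_\theta=\Omega^\top P_X(\mathbf G^\top w^\star-K\hat w).$$
Apply Proposition 1(a), and use $\sqrt{\operatorname{tr}R}\le|w^\star|\le\Lambda^2|c|$. ∎

*Proof of Theorem 2.* Let $Z$ be the span of the columns of $z$. In the expansion of $|\Psi(y)|^2$, pairs with equal letters contribute $\operatorname{tr}(\Gamma(y)\Gamma(z))$. Pairs with opposite letters contribute terms $\langle y_a,z_b\rangle\langle z_a,y_b\rangle$. By the Cauchy–Schwarz inequality,
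$$\Big|\,|\Psi(y)|^2-\operatorname{tr}\big(\Gamma(y)\Gamma(z)\big)\Big|\le|P_Zy|^2|z|^2.\tag{12}$$
For the method under consideration, let $R_j=\Gamma(P_U^\perp w^\star)$ after $j\le m$ rounds. Non-adjoint queries do not change $R_j$, and $\operatorname{tr}R_j\le\operatorname{tr}R_0$.

*Lower bound.* For $j<m$, apply Proposition 1 when round $j+1$ has been chosen but not answered. Let $X$ contain all queries up to and including that round, and the columns of the current $\hat w$. Then
$$R_{j+1}\succeq\Gamma(P_X^\perp w^\star)=\Gamma(e)-\Gamma(P_Xe)\succeq\Phi(R_j)-2\delta\operatorname{tr}(R_j)\,I.\tag{13}$$

Apply the proposition once more to the final transcript. This time let $X$ contain $Z$, the columns of $\hat w$, and the spaces $p_iZ$ and $p_i^\top Z$ for all $i$. With $R_{m+1}:=\Gamma(P_X^\perp w^\star)$, inequality (13) also holds for $j=m$.

The map $E\mapsto P_X^\perp EP_Z+P_ZEP_X^\perp$ is an orthogonal projection on matrices. It sends each $p_i$ to zero, and it sends $\Psi(w^\star)$ to $\Psi(P_X^\perp w^\star)$. By (12),
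$$\inf_t|tp-\nabla_G|^2\ge\operatorname{tr}\big(R_{m+1}\Gamma(z)\big).$$
The map $\Phi$ preserves order and $\sum_t\Phi^t(I)\preceq\Lambda^2I$. Iterating (13) therefore gives
$$R_{m+1}\succeq\Phi^{m+1}(R_0)-2\delta\Lambda^2\operatorname{tr}(R_0)\,I .$$

*Upper bound.* In Algorithm 1, let $e_j$ be the error after $j$ rounds. Apply Proposition 1 at each stage with $X=Z$. Round $j+1$ queries the columns of $\hat w$, so for $j<m$
$$R_{j+1}\preceq\Gamma(e_j)\preceq\Phi(R_j)+\delta\operatorname{tr}(R_j)\,I .$$
Put $R_{m+1}:=\Gamma(e_m)+\delta^2\operatorname{tr}(R_m)I$, which is at most $\Phi(R_m)+2\delta\operatorname{tr}(R_m)I$. By (12) and Proposition 1(a), $|p_G-\nabla_G|^2\le\operatorname{tr}(R_{m+1}\Gamma(z))$. Iterating as before,
$$R_{m+1}\preceq\Phi^{m+1}(R_0)+2\delta\Lambda^2\operatorname{tr}(R_0)\,I .$$

*Conclusion.* Take $2\delta\Lambda^2\le\varepsilon$. If $r=1$, the two recursions read $R_{j+1}\ge(\chi-2\delta)_+R_j$ and $R_{j+1}\le(\chi+2\delta)R_j$, which gives the multiplicative bounds. We used $2(m+1)=O(d)$ events, each failing with probability exponentially small in $d$. A union bound and a smaller $\gamma$ complete the proof. ∎

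### A.5 Proof of Theorem 3

Let $\gamma_1$ be the constant of Proposition 1 for a value of $\delta$ small enough for both proofs in A.4. Take independent copies $\omega_1,\dots,\omega_n$ of the input, where
$$n=1+\Big\lfloor\frac{4\mathcal I}{\gamma_1\varepsilon d}\Big\rfloor$$
and $\mathcal I$ is measured in nats.

We run $n$ episodes. In episode $j$, all queries of the earlier episodes form the cache.

1. Run the forward pass on $(\alpha,\omega_j)$.
2. Run the given backward method and Algorithm 1 as two separate continuations of the cache and the forward transcript.
3. Make the additional queries that decide the $2m+3$ events $\mathcal G$ used in A.4 for these transcripts.

Call the episode *bad* if one of these events fails. Given the events, the arguments in A.3 and A.4 are deterministic. Hence all conclusions hold in any stable episode that is not bad, whatever the joint law of $G$ and $\alpha$.

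Each episode makes at most $C_1N$ queries, with $C_1=C_1(r,\Lambda,\varepsilon)$. For small $\gamma$, the total number of queries and the dimensions of all subspaces $X$ are thus at most $\gamma_1d$.

Let $\mathbb P$ be the true law, and let $\mathbb Q$ be the law under which $G$ and $\alpha$ are independent with the same marginals. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I$. Under $\mathbb Q$, Proposition 1 applies with $(\alpha,\omega_1,\dots,\omega_n)$ as the input. Given the earlier episodes, episode $j$ is bad with $\mathbb Q$-probability at most
$$(2m+3)e^{-\gamma_1d}\le e^{-\gamma_1d/2}.$$
Here $d\ge1/\gamma$ is large because $N\ge1$.

By step 3, whether an episode is bad is known when it ends. If $\nu$ is the number of bad episodes, successive conditioning gives $\mathbb E_{\mathbb Q}\,e^{\gamma_1d\nu/2}\le2^n$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ then yields
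$$\frac{\mathbb E_{\mathbb P}\,\nu}{n}\le\frac{2\mathcal I}{\gamma_1dn}+\frac{2\log2}{\gamma_1d}\le\varepsilon .$$
Some fixed episode $j$ is therefore bad with $\mathbb P$-probability at most $\varepsilon$. Its cache has at most $C_1N(n-1)\le CN\mathcal I/d$ queries, and it depends only on $(G,\alpha,\omega_1,\dots,\omega_{j-1})$. Take $\omega=\omega_j$. ∎

### A.6 Proofs of Corollaries 2 and 3

In both corollaries $S=0$, $\tilde M=M$ and $K=\hat{\mathbf G}^\top$.

*Proof of Corollary 2.* Fix $\eta>0$, then $T>m$ with $(1-1/\Lambda)^T\le\eta^2$, and then $\delta>0$ small in terms of $\eta$ and $T$.

The matrix $KM$ is independent of the readout vectors, and on stable instances $|KM|^2\le36\Lambda^2rN$. The vector $c$ lies in the span of the $rk_0$ states that have one readout vector in one column and zeros elsewhere. With high probability these states are nearly orthogonal, with squared norms close to $d$. By Markov's inequality, for small $\gamma$ we have $|KMc|\le\delta|c|$ with probability $1-\varepsilon/2$ on stable instances.

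Condition also on the readout vectors. Apply Lemma 2 up to time $T+1$, with $y=Mc$ and with $X$ also containing the ranges of the $\hat G_\kappa$. For $0\le t\le T$,
$$M\mathbf G^\top y_t=y_{t+1}+MKy_t=y_{t+1}+O(\delta|c|).$$
Thus $(M\mathbf G^\top)^tMc$ is within $\eta|c|/T$ of $y_t$ for $t\le T+1$. The identity
$$w^\star=\sum_{t\le T}(M\mathbf G^\top)^tMc+(I-M\mathbf G^\top)^{-1}(M\mathbf G^\top)^{T+1}Mc$$
now gives
$$w^\star=\sum_{t=0}^Ty_t+O(\eta|c|),\qquad w^\star-w^{(m)}=\sum_{t=m+1}^Ty_t+O(\eta|c|).$$
Up to $O(\eta|c|^2)$, the Gram matrices of these two vectors are $\sum_{t\ge0}\Phi^t(\Gamma(y))$ and $\sum_{t>m}\Phi^t(\Gamma(y))$. The second is $\Phi^{m+1}$ applied to the first. For a one-sided layer $|\Psi(\cdot)|^2=\operatorname{tr}(\Gamma(\cdot)\Gamma(z))$, so a small $\eta$ proves the claim. ∎

*Proof of Corollary 3.* The run up to any step is one adaptive procedure, and its transcript determines $M$ and $c$. Apply Proposition 1 at each of the at most $\gamma d$ steps, with $X$ containing the columns of $\hat w$, and take a union bound.

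At a stable step,
$$|w^\star|\le\Lambda|Mc|=\Lambda|(I-MK)\hat w|\le7\Lambda^2|\hat w| .$$
Also $|p_G|^2=\operatorname{tr}(\Gamma(\hat w)\Gamma(z))\ge|\hat w|^2|z|^2/\Lambda$. Hence
$$|\nabla_G|\le|w^\star||z|\le7\Lambda^{5/2}|p_G| .$$
Since the layer is one-sided, $\langle p_G,\Psi(P_X^\perp e)\rangle=0$. Proposition 1(a) then gives
$$|\langle p_G,\nabla_G-p_G\rangle|=|\langle p_G,\Psi(P_Xe)\rangle|\le\delta|p_G||w^\star||z|\le7\delta\Lambda^{5/2}|p_G|^2 .$$
Choose $\delta\le\varepsilon/(7\Lambda^{5/2})$. ∎
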